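# An $N^{2/3}$ Law for Optimal Idling in Critically Loaded $GI/GI/N+GI$ Queues with Short, Initially Flat Patience

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when servers should idle in a first-come, first-served $GI/GI/N+GI$ queue near critical load. The objective combines long-run average holding and abandonment costs with a utilization cost too small to motivate idling on the fluid scale. We assume moment and regularity conditions, and that the patience hazard rate and its derivative vanish at zero, as for lognormal patience. There is a threshold for the mean patience time, positive if the service hazard rate is bounded, below which non-idling is not asymptotically optimal. At load one, the optimal excess cost then has order $N^{2/3}$, and non-idling is worse by an unbounded factor. For all but countably many such mean patience times, we identify the leading constant and an asymptotically optimal policy, which idles a positive fraction of the servers in rare episodes.

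## 1. Introduction

Work on critically loaded many-server queues usually takes the service discipline to be non-idling, in both performance analysis [9, 11, 15] and control [1]. Zhong, Ward and Puha [17], building on [16], showed that idling can be optimal in the first-come, first-served (FCFS) $GI/GI/N+GI$ queue when server utilization is costly. When their fluid control problem calls for full utilization, it points to non-idling. At critical load, however, that problem assigns zero cost to congestion, so it cannot distinguish among policies whose queues are $o(N)$. This paper shows that, once waiting is costly, non-idling can be worse than the best policy by an unbounded factor, even with no utilization cost.

Suppose that customers rarely abandon immediately, in the sense that the patience hazard rate and its derivative vanish at zero. Under non-idling at load one, the queue behaves like a random walk with variance of order $N$ per unit time, and it grows large before abandonment restrains it. A little idling only adds work. But if patience is short enough relative to service, idling a positive fraction of the servers for a while removes more work through abandonment than it loses in service. We call such an episode a *purge*.

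A purge costs order $N$. Purging whenever the queue reaches level $x$ therefore costs order $x+N^2/x^2$ per unit time, which is smallest when $x$ has order $N^{2/3}$. We prove that no FCFS policy does better. For example, suppose that the load is one and there is no utilization cost. Under Assumption 1, for all but countably many mean patience times below a threshold,
$$
\inf_\pi \mathcal C^N(\pi)\sim\Big(\tfrac34\,c^2(c_a^2+c_s^2)\,\kappa\Big)^{1/3}N^{2/3},\qquad \frac{\mathcal C^N(\text{non-idling})}{\inf_\pi \mathcal C^N(\pi)}\to\infty .
$$
Here $c$ is the holding cost, $c_a^2$ and $c_s^2$ are the squared coefficients of variation of inter-arrival and service times, and $\kappa$ is the least fluid cost of a purge. For exponential service and an increasing patience hazard rate, the threshold is exactly the mean service time. The results also cover slight overloads. In the overloaded half of the Halfin–Whitt regime, the corresponding order is $N^{3/4}$.

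The main difficulty is that two time scales interact through a measure-valued state. The queue diffuses slowly, while purges are fast and of fluid size. For the lower bound, we decompose the renewal measure to construct a one-dimensional workload that small-scale idling cannot reduce. For the upper bound, we use a maximum principle for the renewal equation.

Several ideas come from earlier work. Bassamboo and Randhawa [4] exploit the shape of the patience hazard rate in overload by departing from FCFS, and [3] uses deliberate idling to reduce long waits in networks. Whether non-idling may be assumed in the Halfin–Whitt regime is discussed in [1, Section 5.1]. Our system equations combine Reed's convolution equations [11] with the potential waiting time measure of [7]; fluid models that permit idling are developed in [10]. Our Brownian problem is a standard clearing or impulse control problem [6, 13]. The contribution here is to show that it governs optimal idling, with a fixed cost that arises from the queueing dynamics.

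**Notation.** We write $\bar F=1-F$ for a c.d.f. $F$, and $*$ for convolution. Processes vanish at negative times. Constants $C$ may change from line to line and do not depend on $N$. We write $Y=O_*(b)$ if $\|Y\|_{L^p}\le C_pb$ for every $p<\infty$, uniformly in large $N$, and, for each $N$, in all sufficiently large times.

## 2. The Model and Admissible Policy Class

**The Model.** There are $N$ servers, and the system starts empty. The inter-arrival times are $u_j/\lambda$, where $\lambda=\lambda^N$. The $i$th customer to enter service has service time $S_i$. A customer abandons if its patience expires before its service starts. The $u_j$, the $S_i$ and the patience times form independent i.i.d. sequences whose laws do not depend on $N$.

**Assumption 1.**

(i) The variables $u_1,S_1>0$ have mean one, variances $c_a^2,c_s^2$, and finite moments of all orders. The c.d.f. $G$ of $S_1$ has a bounded density $g$.

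(ii) The patience c.d.f. is $F(x)=F_1(\theta x)$, where $\theta>0$ and $F_1$ has mean one. The hazard rate $h_1$ of $F_1$ is continuously differentiable on $[0,\infty)$, with $\int|h_1'|<\infty$ and $h_1(0)=h_1'(0)=0$.

Part (ii) holds for lognormal laws and for gamma laws with shape greater than two. The mean patience time is $1/\theta$, and $h$ denotes the hazard rate of $F$.

Let $E,K,D,R$ count arrivals, service starts, service completions and abandonments. Let $Q$ be the queue length, $B$ the number of busy servers, and $I=N-B$. The measure $\eta_t$ has a unit atom at the time since arrival of each customer whose patience has not expired by $t$, whether or not that customer has entered service. Under FCFS, the queue consists of the $Q(t)$ youngest atoms. Let $\rho(t)$ be the sum of $h$ over those atoms, and let $A(t)=\int_0^t\rho$.

**The Admissible Policy Class.**

**Definition 1.** An admissible policy chooses when services start, using the observed past and independent randomization. Service is non-preemptive, a starting server takes the longest-waiting customer, and no customer is rejected. The set of admissible policies is $\Pi^N$, and $\pi_0^N$ is the non-idling policy.

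Unlike [17], we impose no Markov property, and we allow several services to start together at any time. The proposed policy uses this freedom.

## 3. The Control Problem

Let $c>0$ be the holding cost and $a\ge0$ the abandonment cost. The utilization cost $g_U:[0,1]\to\mathbb R_+$ is non-decreasing, convex and continuously differentiable, with $g_U'(1)\le a$. The choice $g_U=0$ is allowed. Define
$$
\mathcal C^N(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\Big[aR(T)+\int_0^T\big(cQ(t)+Ng_U(B(t)/N)\big)dt\Big].
$$
This is $N$ times the holding-cost objective in the online appendix of [17]. Because $g_U'(1)\le a$, the fluid solution there is full utilization at critical load.

**Assumption 2.** One of the following holds, and defines $r=r_N$, $\beta$ and $\sigma$.

(i) $(\lambda-N)/N^{1/3}\to\beta\in\mathbb R$. Then $r=N^{1/3}$ and $\sigma^2=c_a^2+c_s^2$.

(ii) $N^{1/3}\ll\lambda-N\ll N$. Then $r=\sqrt{N/(\lambda-N)}$, $\beta=1$ and $\sigma=0$.

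In both cases $r\to\infty$, eventually $r^3\le N$, and
$$
\beta_N:=r^2(\lambda-N)/N\to\beta,\qquad (c_a^2+c_s^2)r^3/N\to\sigma^2 .
$$
Assumptions 1 and 2 are in force from now on.

For fixed $N$ and $\pi$, write $\langle Y\rangle=\lim_k T_k^{-1}\int_0^{T_k}\mathbb EY(t)\,dt$. The horizons $T_k$ attain the limit superior in $\mathcal C^N(\pi)$, and are thinned so that the finitely many averages used in an argument exist.

Set $a_0=a-g_U'(1)$ and $\psi(x)=g_U(1-x)-g_U(1)+g_U'(1)x$ on $[0,1]$. Extend $\psi$ continuously by constants. Then $\psi$ is non-negative and Lipschitz, and $\psi(x)=o(x)$ at zero. Flow balance gives $\langle I\rangle=N-\lambda+\langle\rho\rangle$, so the *excess cost* is
$$
\mathcal C^N(\pi)-Ng_U(1)-g_U'(1)(\lambda-N)=\big\langle cQ+a_0\rho+N\psi(I/N)\big\rangle. \tag{1}
$$
The subtracted terms do not depend on $\pi$ and vanish if $g_U=0$. Our objective is to minimize $\widehat{\mathcal C}^N(\pi)$, defined as $r/N$ times (1).

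## 4. The Fluid and Brownian Control Problems

**The Fluid Problem.** Define $\phi:[0,1/\theta]\to[0,1]$ by
$$
\phi\Big(\int_0^x\bar F\Big)=F(x),\qquad 0\le x\le\infty .
$$
Thus $\phi(q)$ is the abandonment rate of an FCFS fluid queue of length $q$ with unit arrival rate. It is non-decreasing and Lipschitz, and $\phi(q)=o(q^2)$ at zero. For $q:\mathbb R\to[0,1/\theta]$, set
$$
\mathcal Iq=q-g*q+\bar G*\phi(q),\qquad \mathcal Lq=cq+a_0\phi(q)+\psi(\mathcal Iq).
$$
These are the fraction of idle servers and the cost rate along the queue trajectory $q$.

**Definition 2.** A *purge* is a right-continuous, integrable function $q:\mathbb R\to[0,1/\theta]$, not identically zero, such that
$$
\mathcal Iq\ge0\qquad\text{and}\qquad q(t)-q(s)\le\int_s^t\big(1-\phi(q(u))\big)du\quad(s\le t). \tag{2}
$$
Let $\kappa(\theta)=\inf\int_{\mathbb R}\mathcal Lq$ over all purges, with $\inf\emptyset=\infty$. Let $\theta_c=\inf\{\theta:\kappa(\theta)<\infty\}$.

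The first condition in (2) is the capacity constraint. The second says that cumulative service starts do not decrease.

**Example 1.** Let service be exponential and $\theta>1$. Then $\int_0^T\bar F=1-e^{-T}$ for some $T>0$. Start no service on $[0,T)$, and start every waiting customer at $T$. This gives the purge $q(t)=1_{[0,T)}(t)\int_0^t\bar F$, with $\mathcal Iq(t)=1_{[0,T)}(t)(1-e^{-t})$.

**Proposition 1.** Let $\gamma=\sup_{x>0}F_1(x)/\int_0^x\bar F_1$.

(i) We have $\kappa>0$, and $e^{-C\theta}\kappa(\theta)$ is non-increasing for some $C$. Hence the left limit satisfies $\kappa(\theta-)\ge\kappa(\theta)$, with equality for all but countably many $\theta$, and it is finite for $\theta>\theta_c$.

(ii) We have $\theta_c>0$. If the service hazard rate is bounded by $H$, then $\theta_c\le H/\gamma$. If service is exponential, then $\theta_c=1/\gamma$.

Always $\gamma\ge1$, and $\gamma=1$ if $h_1$ is non-decreasing.

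**The Brownian Problem.** Consider a reflected Brownian motion with drift $\beta$, variance $\sigma^2$ and holding cost $c$, which may be reset to zero at cost $k\in(0,\infty)$. We need only its average-cost equation: find $v$, $x^*$ and $w$ such that
$$
\tfrac12\sigma^2w'+\beta w+cx=v\ \text{ and }\ w>0\ \text{ on }(0,x^*),\qquad \sigma w(0)=w(x^*)=0,\qquad\int_0^{x^*}w=k. \tag{3}
$$
If $\sigma=0$, then $w=(v-cx)/\beta$. Otherwise,
$$
w(x)=\frac2{\sigma^2}\int_0^x(v-cy)e^{-2\beta(x-y)/\sigma^2}dy .
$$
These formulas show that (3) has a unique solution and that $cx^*\ge v$. The value $v=v(k)$ is positive, continuous and strictly increasing in $k$. Its limit is $v(\infty)=\infty$ if $\beta\ge0$, and $v(\infty)=c\sigma^2/(2|\beta|)$ if $\beta<0$. In particular,
$$
v(k)=\big(\tfrac34c^2\sigma^2k\big)^{1/3}\ \text{ if }\beta=0,\qquad v(k)=\sqrt{2c\beta k}\ \text{ if }\sigma=0.
$$

## 5. The Proposed Policy $\pi_*^N$

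A *gate profile* is an integrable function $q(t)=\int_0^{\chi(t)}\bar F$, where $\chi\ge0$ is right-continuous, $\chi=0$ on $(-\infty,0]$, and $t-\chi(t)$ is non-decreasing. Set
$$
\ell=r^{3/4},\qquad m=r^{1/4},\qquad \tau=\ell/r=r^{-1/4},\qquad t_n=n\ell .
$$
We call $(t_n,t_{n+1}]$ block $n$. Inside $\langle\cdot\rangle$, a sequence indexed by $n$ is treated as constant on each block.

**Definition 3 (The Proposed Policy).** Fix a gate profile $q$ and $x^*>0$. At time $t_n$, compute
$$
X_n=\frac rN\max_{t_n-m\le t\le t_n}Q(t).
$$
If $X_n<x^*$, block $n$ is *ordinary*, and the servers are non-idling. Otherwise it is a *purge block*. At times $t\in[t_n,t_n+m)$, customers who have waited less than $\chi(t-t_n)$ are then *held* in the queue. Servers never idle while a customer who is not held is waiting.

## 6. Asymptotic Optimality of $\pi_*^N$

**Theorem 1 (Performance of the Proposed Policy).** Suppose that Assumptions 1 and 2 hold and $\theta>\theta_c$. For every $\epsilon>0$, there are $q$ and $x^*$, independent of $N$, such that
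$$
\limsup_{N\to\infty}\widehat{\mathcal C}^N(\pi_*^N)\le v(\kappa(\theta-))+\epsilon .
$$

**Theorem 2 (Asymptotic Lower Bound).** Under Assumptions 1 and 2, every sequence $\pi^N\in\Pi^N$ satisfies
$$
\liminf_{N\to\infty}\widehat{\mathcal C}^N(\pi^N)\ge v(\kappa(\theta)).
$$

**Theorem 3 (The Cost of Non-Idling).** Under Assumptions 1 and 2, $\widehat{\mathcal C}^N(\pi^N_0)\to v(\infty)$.

Together with Proposition 1, these theorems give the following.

**Corollary 1.** Suppose that Assumptions 1 and 2 hold.

(i) If $\theta>\theta_c$, the optimal excess cost has exact order $N/r$, and non-idling is not asymptotically optimal. If also $\beta\ge0$, the ratio of the non-idling excess cost to the optimal one tends to infinity.

(ii) For all but countably many $\theta>\theta_c$, the optimal excess cost is asymptotic to $v(\kappa(\theta))N/r$. The proposed policies attain it when $\epsilon\to0$ sufficiently slowly. Under Assumption 2(ii), this value is $\sqrt{2c\kappa(\theta)N(\lambda-N)}$.

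(iii) Let $\theta<\theta_c$. If $\beta<0$, non-idling is asymptotically optimal. If $\beta\ge0$, no sequence of policies has excess cost $O(N/r)$.

**Remark 1.** The loss from non-idling can be a power of $N$. With Poisson arrivals and exponential service, the stationary offered wait has density proportional to $\exp(\lambda\int_0^x\bar F-Nx)$ on $(0,\infty)$ [2]. For $\lambda=N$ and gamma patience with shape $\alpha>2$, this gives a mean queue of order $N^{\alpha/(\alpha+1)}$; see [15].

**Remark 2.** In [17], admission control substitutes for idling. At the present scale the two differ. With Poisson arrivals, rejecting customers who find all servers busy, at cost $a$ each, has excess cost $O(\sqrt N+(\lambda-N)^+)=o(N/r)$ by Erlang's formula.

**Remark 3.** We do not determine the optimal cost when $\theta<\theta_c$ and $\beta\ge0$. At a jump of $\kappa$, we obtain only the bounds $v(\kappa(\theta))$ and $v(\kappa(\theta-))$.

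## 7. Preliminary Results

The lemmas in this section and Proposition 1 are proved in the appendix.

**The Renewal Measure.** Let $U=\sum_{n\ge0}G^{*n}$, viewed as a measure, and let $\omega(du)=U(du)-du$ on $\mathbb R_+$. We use Stone's decomposition [14, 12] in this form: if $G$ has a density, mean one and all moments, then $\int(1+u)^p|\omega|(du)<\infty$ for every $p$.

**Lemma 1.** There are a probability measure $\varpi$ and a finite signed measure $\omega_1$ on $\mathbb R_+$, depending only on $G$, such that every $f:\mathbb R\to[0,1]$ integrable at $-\infty$ satisfies
$$
U*f(t)=\int_{-\infty}^t\varpi*f+\omega_1*f(t),\qquad |\omega_1|*f\le C(\varpi*f)^{5/6}.
$$

**Properties of Purges.** Write $\Phi_q(t)=\int_{-\infty}^t\phi(q)$.

**Lemma 2.**

(i) For each $\theta$ there is $\delta_0>0$ such that every purge has $\sup q>\delta_0$. For small $\theta$ there is no purge.

(ii) Every purge satisfies $\Phi_q(\infty)>0$ and, as $t\to\infty$,
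$$
q(t)=O(t^{-2}),\qquad \Phi_q(\infty)-\Phi_q(t)=O(t^{-5}),\qquad t\,\Phi_q(-t)\to0 .
$$

(iii) No purge satisfies $\min(q,\mathcal Iq)=0$ almost everywhere.

The next lemma gives a nearly optimal profile that also removes an initial backlog $z_0$.

**Lemma 3.** Let $k>\kappa(\theta-)$ and $\epsilon>0$. There are a gate profile $q$ and a bounded function $z:\mathbb R\to\mathbb R_+$ such that:

(i) $\int\mathcal Lq<k$ and $\int_0^\infty z<\epsilon$;

(ii) $z_0:=\inf_{t\le0}z(t)>0$, and $z(t)=0$ for large $t$;

(iii) $P:=q+\Phi_q+z$ satisfies $P\ge g*P$;

(iv) $q(t)=O(t^{-2})$ and $\Phi_q(\infty)-\Phi_q(t)=O(t^{-5})$.

Conversely, any visit to a queue of fluid size costs almost as much as the cheapest purge.

**Lemma 4.** Let $\delta>0$ and $k<\kappa(\theta)$. There is $L\ge1$ such that $\int_{-L}^L\mathcal Ly\ge k$ for every measurable $y:\mathbb R\to[0,1/\theta]$ that satisfies $y(0)\ge\delta$ and
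$$
\mathcal Iy(t)\ge-\frac1L,\qquad y(t)-y(s)\le\int_s^t(1-\phi(y))+\frac1L\qquad(|t|\le L,\ t-1\le s\le t).
$$
If we also require $\min(y,\mathcal Iy)\le1/L$ on $[-L,L]$, the statement holds for every finite $k$.

**The $N$-Server Queue.** Let $\bar Q=\min(Q/\lambda,1/\theta)$, and set
$$
\zeta(t)=\sum_{j\le E(t)+1}(1-u_j)+\sum_{i\le K(t)}(S_i-1)-R(t)+A(t),\qquad \xi(t)=\zeta(t)+(\lambda-N)t-N\omega(\mathbb R_+).
$$
Let $\mathcal F_t$ contain the observed past, the randomization, and the variables in the two sums. Each $u_j$ and $S_i$ is independent of everything revealed before it, and $A$ compensates $R$. Hence $\zeta$ is a martingale.

**Lemma 5.** Uniformly over admissible policies, the oscillation of $\zeta$ on an interval of length $u\ge1$ is $O_*(\sqrt{Nu})$. Moreover, there is a process $\Gamma\ge0$ with $\sup_{[t,t+N]}\Gamma=O_*(N^{0.51})$ such that, for $t\ge N$:

(a) for $0\le x\le t$,
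$$\Big|\eta_t[0,x)-\lambda\int_0^x\bar F\Big|+\Big|\int_{[0,x)}h\,d\eta_t-\lambda F(x)\Big|\le\Gamma(t);$$

(b) $|Q-\lambda\bar Q|+|\rho-\lambda\phi(\bar Q)|+|I-N+\lambda-\lambda\mathcal I\bar Q|\le\Gamma$;

(c) $\bar Q(t)-\bar Q(s)\le\int_s^t(1-\phi(\bar Q))+\Gamma(t)/\lambda$ for $t-1\le s\le t$;

(d) $|Q+A-U*I-\xi|\le\Gamma$.

Put $\hat Q=rQ/N$. Since $rN^{-0.49}\le r^{-0.47}$, part (b) and (1) give
$$
\widehat{\mathcal C}^N(\pi)=r\langle\mathcal L\bar Q\rangle+o(1),\qquad\langle|\hat Q-r\bar Q|\rangle=o(1). \tag{4}
$$

**Lemma 6.** Let $\Delta_n=(r/N)(\zeta(t_{n+1})-\zeta(t_n))$. Then $\Delta_n=O_*(\tau^{1/2})$. If $\langle Q\rangle=o(N)$, then
$$\big\langle|\mathbb E[\Delta_n^2\mid\mathcal F_{t_n}]-\sigma^2\tau|\big\rangle=o(\tau).$$
In that case, for $f$ with three bounded derivatives, $\mathcal F_{t_n}$-measurable $Y_n$, and bounded constants $b_N$,
$$
\mathbb E[f(Y_n+b_N\tau+\Delta_n)\mid\mathcal F_{t_n}]=f(Y_n)+\tau\big(b_Nf'+\tfrac12\sigma^2f''\big)(Y_n)+d_n,\qquad\langle|d_n|\rangle=o(\tau).
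$$

## 8. Proofs of Main Results (Theorems 1–3)

We use two smooth versions of the solution of (3). Convolve $w1_{[0,x^*]}$ with a smooth symmetric probability density supported in $(-\epsilon,\epsilon)$, and call the result $w_\epsilon$. Set $w_+(x)=w_\epsilon(x-2\epsilon)$ and $w_-(x)=w_\epsilon(x+\epsilon)$. Both are non-negative with integral $k$. Also, $w_+=0$ on $(-\infty,\epsilon]$ and $w_-=0$ on $[x^*,\infty)$. Averaging (3) and using $0<v\le cx^*$ gives
$$
\tfrac12\sigma^2w_+'+\beta w_++cx\le v(k)+2c\epsilon\qquad(x\le x^*), \tag{5}
$$
$$
\tfrac12\sigma^2w_-'+\beta w_-+c\min(x,x^*)\ge v(k)-c\epsilon\qquad(x\ge0). \tag{6}
$$

### Proof of Theorem 1

Fix $k>\kappa(\theta-)$, and take $x^*$ from (3). Let $f(x)=\int_{-\infty}^xw_+$, with $\epsilon$ so small that $f(x^*)>\kappa(\theta-)$. Because $\phi$ and $\psi$ are Lipschitz, there is $C_0$ such that
$$
\langle|\mathcal Lq_1-\mathcal Lq_2|\rangle\le C_0\langle|q_1-q_2|\rangle. \tag{7}
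$$
Use Lemma 3 to choose $q$ and $z$ with
$$
\int\mathcal Lq+C_0\int_0^\infty z\le f(x^*). \tag{8}
$$
Below, $e_n$ and $e_n'$ denote non-negative variables, which may change from line to line, with $e_n=O_*(\tau^{1/2})$ and $e_n'=O_*(\tau^{3/2})$.

*Step 1: A maximum principle.* Fix a block and shift time so that $t_n=0$. Take $P=0$ in an ordinary block, and take $P$ from Lemma 3 in a purge block. Fix $t\in[0,\ell]$, and set
$$
Z=U*I-\lambda P,\qquad \mathcal S=[-m,0]\cup\{s\in(0,t]:I(s)>0\},\qquad Z^*=\sup_{\mathcal S}Z .
$$
Since $U*I=g*(U*I)+I$, we have $Z\le g*Z$ wherever $I=0$. Since $\omega$ is finite and $P$ is bounded, $Z(s)\le Z(0)+CN$ for $s\le0$. Hence $Y=(Z-Z^*)^+1_{(0,t]}$ satisfies
$$Y\le g*Y+CN\bar G(m)\quad\text{on }(0,t].$$
Iteration gives $Y\le CN\bar G(m)U[0,\ell]\le CNr^{-2}$.

Let $\Gamma^*=\sup_{[-m,\ell]}\Gamma$. Lemma 5(d) now yields
$$
Q(t)\le\sup_{s\in\mathcal S}\big\{Q(s)+\xi(t)-\xi(s)-A(t)+A(s)+\lambda P(t)-\lambda P(s)\big\}+2\Gamma^*+CNr^{-2}. \tag{9}
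$$

*Step 2: One-block bounds.* The oscillation of $r\xi/N$ is $O_*(\tau^{1/2})$ on $[-m,\ell]$. It is $O_*(r^{-3/8})=O_*(\tau^{3/2})$ on an interval of length $m$.

In an ordinary block, $Q(s)=0$ whenever $s>0$ and $I(s)>0$. Since $A$ is non-decreasing, (9) gives
$$
\hat Q(t)\le X_n+e_n,\qquad X_{n+1}\le\max\{X_n+\beta_N\tau+\Delta_n+e_n',\ e_n\}. \tag{10}
$$

Now consider a purge block. Because $s-\chi(s)$ is non-decreasing, every atom of $\eta_s$ in $[0,\chi(s))$, for $0\le s<m$, belongs to a customer who has been held since arrival. Lemma 5(a) therefore gives
$$
Q\ge\lambda q-\Gamma^*\quad\text{and}\quad\rho\ge\lambda\phi(q)-\Gamma^*\qquad\text{on }[0,m). \tag{11}
$$
It also gives $Q(s)\le\lambda q(s)+\Gamma^*$ whenever $s\in(0,\ell]$ and $I(s)>0$. By (11) and Lemma 3(iv), for $-m\le s\le t$,
$$
A(t)-A(s)\ge\lambda(\Phi_q(t)-\Phi_q(s))-m\Gamma^*-CNm^{-5}.
$$
After multiplication by $r/N$, the last two terms are $O_*(\tau^{1/2})$. Substituting in (9), and using $z\ge z_0$ on $[-m,0]$, we obtain
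$$
\hat Q(t)\le\frac{r\lambda}N(q+z)(t)+(X_n-z_0r/2)^++e_n. \tag{12}
$$
On $[\ell-m,\ell]$, the first term is $O(r^{-1/2})$. Thus $X_{n+1}\le(X_n-z_0r/2)^++e_n$.

Let $b_n=(X_n-x^*)^+$. Lemma 5(b) gives $X_n\le2r/\theta+e_n$. So, for large $N$ and $\delta_1=\min(1,z_0\theta/8)$,
$$(X_n-z_0r/2)^+\le(1-\delta_1)b_n+e_n.$$
Both kinds of block therefore satisfy $b_{n+1}\le(1-\delta_1)b_n+e_n$, and Minkowski's inequality gives $b_n=O_*(\tau^{1/2})$. The middle term of (12) can now be absorbed into $e_n$. In a purge block,
$$
\hat Q(t)\le\frac{r\lambda}N(q+z)(t)+e_n,\qquad X_{n+1}\le e_n. \tag{13}
$$
By (10) and (13), $\langle Q\rangle=O(N/\ell)$, so Lemma 6 applies.

*Step 3: Holding cost and purge frequency.* Let $\nu\tau$ be the long-run fraction of purge blocks, so that purges occur at rate $\nu/r$. The function $f$ is bounded and non-decreasing, and it vanishes below $\epsilon$. Also, $\mathbb P(e_n>\epsilon)=O(\tau^2)$.

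In an ordinary block, (10), Lemma 6 and (5) bound the conditional mean increment of $f(X_n)$ by $\tau(v(k)+2c\epsilon-cX_n)$. In a purge block, (13) bounds it by $-f(x^*)$. The errors in these bounds have average $o(\tau)$. The average increment of the bounded sequence $f(X_n)$ is zero, so
$$
c\langle X_n1_{\{X_n<x^*\}}\rangle+\nu f(x^*)\le v(k)+2c\epsilon+o(1). \tag{14}
$$
In particular, $\nu=O(1)$.

*Step 4: Total cost.* Let $q^\sharp(t)=q(t-t_n)$ in purge blocks and $q^\sharp=0$ elsewhere. Let $q^\flat=\min(\bar Q,x^*/r)$ in ordinary blocks and $q^\flat=0$ elsewhere. By (10), (11) and (13),
$$
r\langle|\bar Q-q^\sharp-q^\flat|\rangle\le\nu\int_0^\infty z+o(1).
$$
The two functions have disjoint supports, so $\mathcal I(q^\sharp+q^\flat)=\mathcal Iq^\sharp+\mathcal Iq^\flat$. Moreover, $|\mathcal Iq^\flat|\le C/r$ and $\phi(q^\flat)\le C/r^2$.

Each purge block contributes $\mathcal Iq(\cdot-t_n)$ to $\mathcal Iq^\sharp$ within that block. Its later contribution has $L^1$ norm at most $\int_\ell^\infty(g*q+\bar G*\phi(q))=o(1)$. In ordinary blocks we use $\psi(C/r)=o(1/r)$. In purge blocks, whose fraction tends to zero, we use the Lipschitz property of $\psi$. This gives
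$$
r\langle\mathcal L(q^\sharp+q^\flat)\rangle\le c\langle X_n1_{\{X_n<x^*\}}\rangle+\nu\int\mathcal Lq+o(1).
$$
Combining the last two displays with (4), (7), (8) and (14) yields
$$\limsup_N\widehat{\mathcal C}^N(\pi_*^N)\le v(k)+2c\epsilon.$$
Let $k\downarrow\kappa(\theta-)$ and $\epsilon\downarrow0$. ∎

### Proof of Theorem 2

It suffices to consider a subsequence along which $\widehat{\mathcal C}^N(\pi^N)$ is bounded. By (1), flow balance and $\rho\le\|h\|_\infty Q$, the averages $\langle Q\rangle$ and $\langle I\rangle$ are $O(N/r)$. Fix $0<k<\kappa(\theta)$, $\epsilon>0$, and a small $\epsilon_1>0$. Take $x^*$ from (3).

*Step 1: A one-dimensional workload.* Put $J=\varpi*I$, $\hat J=r^2J/N$ and $\hat\rho=r^2\rho/N$. For $t$ in block $n$, define
$$
x(t)=\frac rN\Big(\xi(t)+\zeta(t_{n+1})-\zeta(t)+\int_0^tJ-A(t)\Big).
$$
Then $x(t_n)$ is $\mathcal F_{t_n}$-measurable and $x(t_n+)=x(t_n)+\Delta_n$. Within blocks,
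$$r\dot x=\beta_N+\hat J-\hat\rho.$$
Let $e(t)=(r/N)(\Gamma(t)+|\zeta(t_{n+1})-\zeta(t)|)$, which is $O_*(\tau^{1/2})$. Lemmas 1 and 5(d), and the bound $\hat J\le r^2$, give
$$
|\hat Q-x|\le\frac rN|\omega_1|*I+e\le Cr^{-2/3}\hat J^{5/6}+e\le C\hat J^{1/2}+e. \tag{15}
$$
The first inequality shows that $\langle|x|\rangle=O(1)$.

We claim that, for small $\delta$,
$$\hat\rho\le\epsilon_1\hat Q^2+Ce^2\quad\text{whenever }\bar Q<\delta.$$
If $\Gamma\le\delta\lambda$, Lemma 5(a) shows that every current wait is at most $2(Q+\Gamma)/\lambda\le6\delta$. The claim then follows from $h(u)=o(u)$. If $\Gamma>\delta\lambda$, it follows from $\rho\le\lambda+\Gamma\le C\Gamma^2/N$.

With (15), and for small enough $\epsilon_1$, the claim gives
$$
\hat\rho\le\tfrac12\hat J+3\epsilon_1x^2+Ce^2\qquad\text{whenever }\bar Q<\delta. \tag{16}
$$

*Step 2: Excursions of fluid size.* Take $L$ from Lemma 4. Let $s_1$ be the first time that $\bar Q\ge\delta$, and let $s_{j+1}$ be the first such time at or after $s_j+2L$. Let $\nu/r$ be the long-run rate of these times, and put $\mathcal A=\bigcup_j[s_j,s_j+2L)$. Then (16) holds off $\mathcal A$.

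The windows $[s_j-L,s_j+L]$ have disjoint interiors. By Lemma 5(b,c), Lemma 4 applies to $\bar Q(s_j+\cdot)$ unless $\Gamma>\lambda/(2L)$ somewhere in the window. By Markov's inequality, such exceptional windows occur at rate $o(1/r)$. Hence $k\nu\le\widehat{\mathcal C}^N(\pi^N)+o(1)$, so $\nu=O(1)$.

The windows and $\mathcal A$ thus occupy a fraction $O(1/r)$ of time. Adding the holding cost outside the windows gives
$$
\widehat{\mathcal C}^N(\pi^N)\ge k\nu+c\langle\min(\hat Q,x^*)\rangle-o(1). \tag{17}
$$

*Step 3: A drift inequality.* Let $w\ge0$ be smooth, with $w$, $w'$, $w''$ and $x^2w(x)$ bounded, and let $f(x)=\int_{-\infty}^xw$. Since $f$ is bounded, $f(x(t))$ has long-run rate of change zero. Multiply this rate by $r$ and split it into three parts.

By Lemma 6, the jumps contribute $\frac12\sigma^2\langle w'(x(t_n))\rangle+o(1)$.

By (16), the continuous motion off $\mathcal A$ contributes at least
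$$\beta\langle w(x)\rangle+\tfrac12\langle w(x)\hat J1_{\mathcal A^c}\rangle-C_w\epsilon_1-o(1),\qquad C_w:=3\sup_x x^2w(x).$$

Each interval $[s_j,s_j+2L)$ contains at most one jump. The continuous motion on it therefore changes $f(x)$ by at least $-\int w-\|w\|_\infty|\Delta_n|$, where the last term appears only if that jump is present. Since $|\Delta_n|\le\tau^{1/6}+\tau^{-1/3}|\Delta_n|^3$, these intervals contribute at least $-\nu\int w-O(\tau^{1/6})$.

Adding the three parts,
$$
\tfrac12\sigma^2\langle w'(x(t_n))\rangle+\beta\langle w(x)\rangle+\tfrac12\langle w(x)\hat J1_{\mathcal A^c}\rangle\le\nu\int w+C_w\epsilon_1+o(1). \tag{18}
$$

*Step 4: The workload tracks the queue.* In this step, tightness and convergence in measure refer to the time fractions $\langle1_{\{\cdot\}}\rangle$ as $N\to\infty$. Apply (18) with $w_0(x)=1/(1+x^2)$. Together with (16), it gives
$$
\langle w_0(x)(\hat J+\hat\rho)1_{\mathcal A^c}\rangle=O(1). \tag{19}
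$$
Since $x$ is tight, so is $\hat J$. By (15), $\hat Q-x\to0$ in measure.

The fraction of blocks that meet $\mathcal A$ is at most $2\nu\tau$. In any other block,
$$
|\arctan x(t)-\arctan x(t_n)|\le|\Delta_n|+\frac1r\int_{t_n}^{t_{n+1}}w_0(x)(|\beta_N|+\hat J+\hat\rho)1_{\mathcal A^c}.
$$
By (19), the right side has average $O(\tau^{1/2})$. Hence $x(t_n)-\hat Q(t)\to0$ in measure as well.

Now apply (18) with $w=w_-$. By uniform continuity,
$$
\big\langle\tfrac12\sigma^2w_-'(\hat Q)+\beta w_-(\hat Q)\big\rangle\le k\nu+C_{w_-}\epsilon_1+o(1).
$$
With (6) and (17), this gives
$$\liminf_N\widehat{\mathcal C}^N(\pi^N)\ge v(k)-c\epsilon-C_{w_-}\epsilon_1.$$
Let $\epsilon_1\downarrow0$, then $\epsilon\downarrow0$, and then $k\uparrow\kappa(\theta)$. ∎

### Proof of Theorem 3

Under non-idling, $\min(Q,I)=0$. By Lemma 5(b), the last sentence of Lemma 4 applies in Step 2 above. That proof then works for every finite $k$, so $\liminf_N\widehat{\mathcal C}^N(\pi_0^N)\ge v(\infty)$.

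It remains to prove the upper bound when $\beta<0$, for which we use Kingman's squaring argument [8]. The bounds (10) hold in every block. Fix $b>0$ and set $Y_n=(X_n-b)^+$. Then
$$
Y_{n+1}^2\le1_{\{X_n>b/2\}}(Y_n+\beta_N\tau+\Delta_n+e_n')^2+\big((e_n-b/2)^+\big)^2 .
$$
Since $Y_n=O_*(r)$ and $e_n'=O_*(\tau^{3/2})$, we have $\mathbb E[Y_ne_n']\le\tau^{5/4}\mathbb EY_n+o(\tau)$. Expanding the square and averaging gives
$$
(2|\beta|-o(1))\langle Y_n\rangle\le\tau^{-1}\langle\Delta_n^21_{\{X_n>b/2\}}\rangle+o(1).
$$
Thus $\langle X_n\rangle=O(1)$. Lemma 6 applies, and the right side equals $\sigma^2\langle1_{\{X_n>b/2\}}\rangle+o(1)$.

Letting $b\downarrow0$ gives $\limsup_N\langle\hat Q\rangle\le\sigma^2/(2|\beta|)$. For large $b$, Markov's inequality gives $\limsup_N\langle(\hat Q-b)^+\rangle\le C/b$. By (4) and (7), we may therefore truncate $\bar Q$ at $b/r$, with limiting error at most $C/b$. After truncation, the $\phi$ and $\psi$ terms are $o(1/r)$. Letting $b\to\infty$ completes the proof. ∎

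## Appendix. Proofs of Lemmas and Proposition 1

**Proof of Lemma 1.** Let $\varpi$ be the probability measure proportional to $|\omega|(du)+(1+u)^{-8}du$. Set $\omega_1(du)=\omega(du)+\varpi((u,\infty))\,du$. The identity follows from Fubini's theorem.

We have $|\omega|*f\le C\varpi*f$ and $\varpi*f\le1$. Stone's decomposition gives $\varpi((u,\infty))\le C(1+u)^{-7}$. The remaining term is bounded by Hölder's inequality:
$$
\int_0^\infty\frac{f(t-u)}{(1+u)^7}du\le\Big(\int_0^\infty\frac{f(t-u)}{(1+u)^8}du\Big)^{5/6}\Big(\int_0^\infty\frac{du}{(1+u)^2}\Big)^{1/6}.\qquad∎
$$

**Proof of Lemma 2.** Let $q$ be a purge, and put $\iota=\mathcal Iq$ and $J=\varpi*\iota$. By (2), $0\le\iota\le1$ and $q(s)\ge q(t)-(t-s)$ for $s\le t$. The latter bound and integrability give $q(\pm\infty)=0$.

The bounded function $V=q+\Phi_q$ satisfies $V=g*V+\iota$ and $V(-\infty)=0$. Hence $V=U*\iota$, and Lemma 1 gives
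$$
W(t):=\int_{-\infty}^t(J-\phi(q))=q(t)-\omega_1*\iota(t),\qquad|q-W|\le CJ^{5/6}.
$$
The functions $\iota$, $J$ and $W$ are integrable, and $W(\pm\infty)=0$. In particular, $\Phi_q(\infty)=\int\iota>0$.

Since $q^2\le2(W^+)^2+CJ$ and $\phi(q)=o(q^2)$, there is $\delta_0>0$ such that
$$
\phi(q)\le\tfrac12J+(W^+)^2\qquad\text{wherever }q\le\delta_0. \tag{20}
$$
Also, $\phi(q)\le C\theta^2q^2$ with $C$ independent of $\theta$. For small $\theta$, the inequality in (20) therefore holds everywhere.

Suppose that this inequality holds on $[t_0,\infty)$. Then $W'\ge-(W^+)^2$ there. If $W$ were positive at some such time, it would decay no faster than $1/t$, contradicting integrability. Thus
$$
W\le0,\qquad \phi(q)\le J/2,\qquad W'\ge J/2\qquad\text{on }[t_0,\infty). \tag{21}
$$
If this holds for all $t_0$, then $W(-\infty)=0$ forces $W=0$. So $J=0$ and $q=0$ almost everywhere, a contradiction. This proves (i).

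For (ii), note that (21) holds for large $t_0$. There $|W|\le CJ^{5/6}$, so $|W|'\le-|W|^{6/5}/C$ and $|W(t)|=O(t^{-5})$. By (21), $\int_t^\infty J$ and $\int_t^\infty\phi(q)$ are $O(t^{-5})$. For large $t$,
$$
\tfrac12q(t)^2\le\int_{t-1}^tq\le C\Big(\int_{t-1}^tJ\Big)^{5/6}=O(t^{-4}).
$$
For very negative $t$, use (20) and the bound $W^+(s)\le\int_{-\infty}^tJ$ for $s\le t$ to get
$$
\Phi_q(t)\le\Big(\tfrac12+\int_{-\infty}^t|W|\Big)\int_{-\infty}^tJ\le\tfrac34\int_{-\infty}^tJ .
$$
Thus $\Phi_q\le3W$ there. The monotone function $\Phi_q$ is therefore integrable at $-\infty$, and $t\Phi_q(-t)\to0$.

For (iii), suppose that $\min(q,\iota)=0$ almost everywhere, and hence everywhere by right-continuity. Fix $t$. On $(-\infty,t]$, the function $Y=(V-\Phi_q(t))^+$ satisfies $Y\le g*Y$ and $Y(-\infty)=0$. Iteration gives $Y=0$. Hence $q(t)=0$ for every $t$, a contradiction. ∎

**Proof of Proposition 1.** By Lemma 2(i) and (2), $\kappa\ge c\delta_0^2/2$ and $\theta_c>0$.

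Indicate dependence on $\theta$ by a subscript, so that $\phi_\theta(q)=\phi_1(\theta q)$. Let $q$ be a purge for $\theta_1<\theta$, and let $\alpha=\theta_1/\theta$. Then $\phi_\theta(\alpha q)=\phi_{\theta_1}(q)$, and
$$
\mathcal I_\theta(\alpha q)=\alpha\,\mathcal I_{\theta_1}q+(1-\alpha)\,\bar G*\phi_\theta(\alpha q). \tag{22}
$$
So $\alpha q$ is a purge for $\theta$. We have $\int\mathcal I_{\theta_1}q=\int\phi_{\theta_1}(q)\le C\theta_1\int q$, and $\psi$ is Lipschitz. Hence
$$
\int\mathcal L_\theta(\alpha q)\le e^{C(\theta-\theta_1)}\int\mathcal L_{\theta_1}q. \tag{23}
$$
This proves (i).

Suppose that $g\le H\bar G$ and $\theta\gamma>H$. Choose $x$ with $d:=F(x)-H\int_0^x\bar F>0$, and let
$$q(t)=1_{[0,T)}(t)\int_0^{\min(t,x)}\bar F.$$
The second condition in (2) holds. Before time $T$, $q$ is non-decreasing, so $\mathcal Iq\ge0$. For $t\ge T>x$,
$$
\mathcal Iq(t)\ge\int_0^T\bar G(t-s)\big(\phi(q(s))-Hq(s)\big)ds\ge\bar G(t-x)\big((T-x)d-Hx^2\big).
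$$
Thus $q$ is a purge for large $T$, and $\theta_c\le H/\gamma$.

Finally, let service be exponential and $\theta\gamma<1$, and suppose that $q$ is a purge. Set $Z=q-\mathcal Iq=\bar G*(q-\phi(q))$. Since $\phi(q)\le\theta\gamma q$, we have $0<Z\le q$ at large times. The map $u\mapsto u-\phi(u)$ increases near zero, so eventually
$$Z'=-Z+q-\phi(q)\ge-\phi(Z)\ge-CZ^2.$$
Then $Z$ is not integrable, a contradiction. ∎

**Proof of Lemma 3.** By (22) and (23), there are $\alpha<1$ and a purge $\tilde q$ for $\theta$ with
$$\int\mathcal L\tilde q<k,\qquad \mathcal I\tilde q\ge(1-\alpha)\bar G*\phi(\tilde q).$$
Write $\tilde q=\int_0^{\tilde\chi}\bar F$. The solutions of $y'=1-\phi(y)$ in $[0,1/\theta)$ are time shifts of $\int_0^t\bar F$. Comparing (2) with this equation shows that $\tilde\chi$ is finite and $t-\tilde\chi(t)$ is non-decreasing.

For large $T$, define $q$ by $\chi(t)=\min(\tilde\chi(t),(t+T)^+)$. Since $\tilde\chi(1-T)\le1$, we have $q=\tilde q$ on $[1-T,\infty)$. Set
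$$
d=\Phi_{\tilde q}(1-T)+T^{-2},\qquad d'=\Phi_{\tilde q}(\infty)-\Phi_q(\infty),\qquad\Lambda=\min\{(1-\alpha)\Phi_{\tilde q},\,2d\},
$$
$$
P=\tilde q+\Phi_{\tilde q}-\Lambda+2d-d',\qquad z=P-q-\Phi_q .
$$
Then $P-g*P=\mathcal I\tilde q-\bar G*\Lambda'\ge0$.

On $(-\infty,1-T]$, both $d'$ and $\Lambda$ are at most $\Phi_{\tilde q}(1-T)$, so $2T^{-2}\le z\le\tilde q+2d$. On $[1-T,\infty)$, we have $z=2d-\Lambda$. For large $T$, this vanishes after a time $T_0$ that does not depend on $T$.

By Lemma 2(ii), as $T\to\infty$,
$$\int_{-T}^\infty z\le\int_{-T}^{1-T}\tilde q+2d\,(T+T_0)\to0.$$
Also $q\to\tilde q$ in $L^1$, so $\int\mathcal Lq\to\int\mathcal L\tilde q$. Fix a large $T$ and shift time by $T$. Property (iv) is inherited from $\tilde q$. ∎

**Proof of Lemma 4.** Suppose that there are counterexamples $y_L$ with $L\to\infty$. Pass to a subsequence that converges at every rational time. The limit minus $t$ is non-increasing on the rationals. By the increment bound, $y_L$ converges almost everywhere to a right-continuous function $q$.

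Dominated convergence gives $\mathcal Iy_L\to\mathcal Iq$ almost everywhere, and shows that $q$ satisfies (2). Fatou's lemma gives $\int\mathcal Lq\le k$, so $q$ is integrable. Finally, $q(s)\ge\delta+s$ for $-\delta<s<0$. Thus $q$ is a purge of cost at most $k<\kappa(\theta)$, a contradiction.

Under the additional requirement, $\min(q,\mathcal Iq)=0$ almost everywhere, which contradicts Lemma 2(iii) for any finite $k$. ∎

**Proof of Lemma 5.** We use the Burkholder–Rosenthal inequality [5]. For $p\ge2$ and a martingale $M$ starting at zero, with predictable quadratic variation $V$, it states that
$$\mathbb E\sup|M|^p\le C_p\,\mathbb E\Big[V^{p/2}+\sum|\Delta M|^p\Big].$$
We also use two standard renewal estimates, which hold uniformly in time because $u_1$ has all moments. The overshoot $\sum_{j\le E(t)+1}u_j-\lambda t$ is $O_*(1)$. The oscillation of $\tilde E(t)=E(t)-\lambda t^+$ on an interval of length $u$ is $O_*(\sqrt{1+Nu})$.

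Call a process *small* if its supremum norm on $[t,t+N]$ is $O_*(N^{0.51})$, uniformly in $t\ge0$. Convolution with a finite measure preserves smallness. The maximum of $O(N^2)$ variables that are uniformly $O_*(\sqrt N)$ is $O_*(N^{0.51})$, as is seen by taking $p\ge200$.

*Part (a).* Fix $t$ and condition on the arrivals. Then $\eta_t[0,x)$ is a sum of independent indicators, and its centered version is a martingale in $x$. Since $F$ has a finite mean, the supremum of that martingale is $O_*(\sqrt N)$.

By integration by parts, the conditional mean differs from $\lambda\int_0^x\bar F$ by at most
$$2\int\operatorname{osc}(\tilde E;[t-u,t])\,dF(u)=O_*(\sqrt N).$$
For $t'\le t\le t''$,
$$
\eta_{t''}[0,x)-\big(E(t'')-E(t')\big)\le\eta_t[0,x)\le\eta_{t'}[0,x)+E(t'')-E(t').
$$
A grid of mesh $1/N$ now shows that the first error in (a) is small, uniformly in $x$. The second is small by integration by parts, because $\int|h'|<\infty$.

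Letting $x$ decrease to the longest current wait shows that $Q-\lambda\bar Q$ and $\rho-\lambda\phi(\bar Q)$ are small. Thus $Q$, $\rho$ and $K(t+1)-K(t)$ are $O_*(N)$. The Burkholder–Rosenthal inequality gives the stated oscillation bound for each of the three martingales in $\zeta$. Part (c) follows from $Q=E-R-K$.

*Service noise.* Let $\varsigma_i$ be the $i$th service start, and define
$$
M(t)=B(t)-\bar G*dK(t)=\sum_{i\le K(t)}\big(1_{\{S_i>t-\varsigma_i\}}-\bar G(t-\varsigma_i)\big),
$$
$$
\tilde M(t)=\sum_{i\le K(t)}(S_i-1)-\int_0^tM=\sum_{i\le K(t)}\Big((S_i-t+\varsigma_i)^+-\int_{t-\varsigma_i}^\infty\bar G\Big).
$$
For fixed $t$, both right sides are sums of martingale differences in $i$. Since unit increments of $K$ are $O_*(N)$ and $S_1$ has all moments, both are $O_*(\sqrt N)$.

Now $M=G*dK-D$ is a difference of non-decreasing processes. The increment of $G*dK$ over a time $1/N$ has $L^p$ norm at most
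$$C_pN\sum_{j\ge0}\min\{\|g\|_\infty/N,\ \bar G(j-1)\}\le C_p\sqrt N.$$
The same grid shows that $M$ is small. The first expression for $\tilde M$ controls its oscillation on unit intervals, so $\tilde M$ is also small.

*Parts (b) and (d).* Substituting $K=E-R-Q$ in $B=\bar G*dK+M$ gives
$$
I=N-\bar G*dE+\bar G*dR+Q-g*Q-M .
$$
For $Y=\tilde E$ or $Y=R-A$, the process $\bar G*dY(t)=\int(Y(t)-Y(t-u))g(u)\,du$ is small by the oscillation bounds. Also, $\lambda\int_t^\infty\bar G=O(1)$ for $t\ge N$. This completes (b).

Solving $K=g*K+B-M$ gives $K=U*(B-M)$. Hence
$$
Q+R=E-K=E-Nt-N\omega[0,t]+U*I+\sum_{i\le K(t)}(S_i-1)-\tilde M+\omega*M .
$$
The process $\tilde E(t)-\sum_{j\le E(t)+1}(1-u_j)$ is the overshoot minus one, and is small by the same grid argument. Finally, $N|\omega|((t,\infty))=O(1)$ for $t\ge N$. This proves (d). Take $\Gamma$ to be the sum of the absolute errors above. ∎

**Proof of Lemma 6.** The moment bound follows from Lemma 5 and $(r/N)^2N\ell\le\tau$.

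Suppose that $\langle Q\rangle=o(N)$, and write $\Delta E,\Delta K,\Delta R,\Delta Q$ for increments over a block. Then $\langle\Delta R\rangle=\ell\langle\rho\rangle=o(N\ell)$. By the Cauchy–Schwarz inequality, the term $R-A$ changes the conditional variance of $\Delta_n$ by $o(\tau)$ on average.

By Wald's identity, the other two terms have conditional variance
$$(r/N)^2\,\mathbb E[c_a^2\Delta E+c_s^2\Delta K\mid\mathcal F_{t_n}].$$
We have $\Delta K=\Delta E-\Delta R-\Delta Q$, with $\Delta Q=O_*(N)$ and $\ell\to\infty$. So $\langle|\Delta E-N\ell|+|\Delta K-N\ell|\rangle=o(N\ell)$, which proves the variance statement. The last assertion is Taylor's formula, whose remainder has mean $O(\tau^{3/2})$. ∎
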